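# Critical Ramping Ratios of the Multistage Stochastic Self-Scheduling Unit Commitment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex hull descriptions for a thermal generator come in cases, selected by comparing its output range with integer multiples of its ramp rate. We ask which cases are needed on a general scenario tree. We study the self-scheduling polytope of Pan and Guan with equal ramp-up and ramp-down rates; in this model the unit may start and stop at any output. Let $\rho$ be the output range divided by the ramp rate, and call $\rho$ critical if the face lattice of the convex hull changes there. Let $\rho^*=4$ if the minimum-up time is one period, and $\rho^*=2$ otherwise. We prove that, for every minimum-down time, $\rho$ is critical for some tree if and only if it is an integer or an algebraic number greater than $\rho^*$. Up to this threshold, on each tree, one list of inequalities that is linear in the generator data describes the hull between consecutive integers. At each noninteger $\rho>\rho^*$, every number in $\mathbb Q(\rho)\cap(0,1)$ is the absolute ratio of two output coefficients of a facet on some tree. On the complete five-branch tree with $T$ periods, the number of critical ratios between two consecutive integers at or above the threshold is doubly exponential in $T$.

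**Key words:** stochastic integer programming; self-scheduling unit commitment; convex hull; universality

## 1 Introduction

A power producer that schedules its own generator against uncertain prices solves a mixed-integer program on a scenario tree. The same constraints appear, once per generator, in a system operator's stochastic unit commitment model. Strong inequalities for them are normally derived once, as formulas in the generation limits $\underline C,\overline C$ and the ramp rate $V$, and then applied to any unit.

Pan and Guan [9] derive such formulas for two-period trees, for a special three-period tree, and for several multistage structures. Their facets have output coefficients in $\{0,\pm1\}$, and their remaining coefficients are linear in $(\underline C,\overline C,V)$. With equal ramp rates, the choice of formulas depends on the signs of $\overline C-\underline C-kV$ for integers $k$. This is how their short commitment interval case differs from their hourly case. The pattern suggests that the shape of the hull changes only when
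$$\rho=(\overline C-\underline C)/V$$
crosses an integer.

Related results are available for the minimum-up/-down time polytope [15, 6], for ramping in deterministic models [3, 10, 11, 17, 5], and for two-settlement self-scheduling [12]. The explicit hulls in this literature concern short horizons, special trees, special parameter values, or a subset of the constraints. Exact extended formulations are known for a single scenario [7] and for trees [13]. The latter rests on the observation that extreme outputs lie on a finite grid, which we also use. None of these works determines how the hull in the original variables depends on $\rho$, and to our knowledge the question has not been raised.

Our constructions perform arithmetic with linear dependencies. This idea goes back to von Staudt and underlies the universality theorems for realization spaces [8, 16, 1]. Universality is also known for three-way transportation polytopes [4] and for the local marginal polytope [14]. Here the only available ingredients are one generator and the shape of the tree.

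Throughout, we use the model of [9] with equal ramp rates and an arbitrary minimum-down time. We let $\rho^*=4$ if the minimum-up time is one, and $\rho^*=2$ otherwise. Our contributions are as follows.

1. For $\rho\le\rho^*$, the integer case distinction suffices on every tree. Between consecutive integers, the hull has a single description whose output coefficients are fixed and whose other coefficients are linear in the data (Theorem 1).
2. For noninteger $\rho>\rho^*$, facet coefficients are as general as the data permit. Every number in $\mathbb Q(\rho)\cap(0,1)$ occurs, on some tree, as the absolute ratio of two output coefficients (Theorem 2).
3. The face lattice changes at $\rho$ on some tree exactly when $\rho$ is an integer or an algebraic number above $\rho^*$ (Theorem 3).
4. On the complete five-branch tree with $T$ periods, each interval $(m,m+1)$ with integer $m\ge\rho^*$ contains $2^{2^{\Theta(T)}}$ such ratios (Theorem 4).

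Section 2 sets up the model. Sections 3 and 4 treat ratios below and above the threshold, Section 5 gives the classification, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Notation and Formulation

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a finite tree with root $0$. A node $i\ne0$ has parent $i^-$. The set $\mathcal H_r(i)$ consists of $i$ and its descendants fewer than $r$ periods later. The generator has limits $0\le\underline C<\overline C$, ramp rate $V>0$, and minimum-up and minimum-down times $L,\ell\ge1$. The variables are the output $x_i$, the binary status $y_i$, and the binary start-up $u_i$ (for $i\neq0$). Following [9], let $P$ be the set of points satisfying
$$
\begin{aligned}
&y_i-y_{i^-}\le y_k, && i\ne0,\ k\in\mathcal H_L(i),\\
&y_{i^-}-y_i\le 1-y_k, && i\ne0,\ k\in\mathcal H_\ell(i),\\
&y_i-y_{i^-}\le u_i\le\min\{y_i,1-y_{i^-}\}, && i\ne0,\\
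&\underline Cy_i\le x_i\le\overline Cy_i, && i\in\mathcal V,\\
&x_i-x_{i^-}\le Vy_{i^-}+\overline C(1-y_{i^-}), && i\ne0,\\
&x_{i^-}-x_i\le Vy_i+\overline C(1-y_i), && i\ne0.
\end{aligned}
$$

Substitute $p_i=(x_i-\underline Cy_i)/V$. The last three lines then say that $0\le p_i\le\rho y_i$ and that $|p_i-p_j|\le1$ for adjacent online nodes. We denote the convex hull in the variables $(p,y,u)$ by $Q(\rho)$. It is linearly isomorphic to $\operatorname{conv}(P)$, and the coefficients of $x$ in an inequality are proportional to those of $p$.

**Definition 1** *Given $L$ and $\ell$, a ratio $\rho>0$ is* critical *for $\mathcal T$ if the face lattice of $Q(\cdot)$ is not constant, up to isomorphism, on any neighborhood of $\rho$.*

Write $\rho=m+\theta$, with $m\ge0$ an integer and $\theta\in[0,1]$. We use the *levels* $k=0,\dots,2m+1$, with outputs
$$\lambda_{2a}(\theta)=a,\qquad \lambda_{2a+1}(\theta)=a+\theta .$$
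The gap $\delta_k=\lambda_k-\lambda_{k-1}$ equals $\theta$ for odd $k$ and $1-\theta$ for even $k$.

A *grid schedule* $\sigma$ is a feasible $(y,u)$ together with a level at each online node, such that adjacent levels differ by at most two. It defines a point $\xi_\sigma(\theta)$ that is affine in $\theta$. The set of grid schedules does not depend on $\theta$.

A *run* is a nonempty connected set of nodes with such levels. Its *top* is its earliest node $i$. The run is *admissible* if $i=0$ or the run contains $\mathcal H_L(i)$. The online components of a grid schedule are admissible runs. Conversely, one admissible run, with all other nodes offline, is a grid schedule for every $\ell$.

**Lemma 1** *(a) $Q(\rho)$ is full-dimensional for $\rho>0$.*

*(b) $Q(m+\theta)$ is the convex hull of the points $\xi_\sigma(\theta)$.*

*(c) For each $\sigma$, the grid schedules that give the vertices of the smallest face containing $\xi_\sigma(\theta)$ are the same for all $\theta\in(0,1)$.*

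*Proof:* See Appendix A.1. ■

## 3 Interpolating the Formulations Below the Threshold

For a possibly fractional commitment $w=(y,u)$, let $\Phi_\rho(w)=\{p:(p,w)\in Q(\rho)\}$. Below the threshold, these sections of the hull interpolate linearly between integer ratios.

**Proposition 1** *For integers $0\le m<\rho^*$, every $\theta\in[0,1]$, and every $w$,*
$$\Phi_{m+\theta}(w)=(1-\theta)\Phi_m(w)+\theta\,\Phi_{m+1}(w).$$

*Proof:* See Appendix A.2. ■

**Theorem 1** *Fix $\mathcal T$, $L$, $\ell$, and an integer $0\le m<\rho^*$. There is a finite list of triples $(c,\beta',\beta'')$, with $c\in\mathbb Q^{\mathcal V}$ and $\beta',\beta''$ rational affine functions, that has the following property. Whenever $D=\overline C-\underline C$ lies in $[mV,(m+1)V]$, the inequalities*
$$c\cdot(x-\underline Cy)\le\big((m+1)V-D\big)\beta'(y,u)+\big(D-mV\big)\beta''(y,u)\tag{1}$$
*describe $\operatorname{conv}(P)$. Moreover, the face lattice is the same for all $\rho\in(m,m+1)$.*

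*Proof:* Let $\mathcal K$ be the set of triples such that $c\cdot p\le\beta'(w)$ is valid for $Q(m)$ and $c\cdot p\le\beta''(w)$ is valid for $Q(m+1)$. This is a rational polyhedral cone. Each triple in $\mathcal K$ gives the inequality
$$c\cdot p\le(1-\theta)\beta'(w)+\theta\beta''(w),\tag{2}$$
which is (1) divided by $V$. Its slack at $\xi_\sigma(\theta)$ is $1-\theta$ times the first slack at $\xi_\sigma(0)$ plus $\theta$ times the second slack at $\xi_\sigma(1)$. Hence (2) is valid, and its set of tight grid schedules is the same for all $\theta\in(0,1)$.

Conversely, let $c\cdot p\le\beta(w)$ be valid for $Q(m+\theta)$, with $0<\theta<1$. By Proposition 1,
$$\max\{(1-\theta)c\cdot p'+\theta c\cdot p''-\beta(w'):\ (p',w')\in Q(m),\ (p'',w'')\in Q(m+1),\ w'=w''\}\le0 .$$
Dualize the equation $w'=w''$. Linear programming duality gives an affine function $\eta$ such that $\theta c\cdot p\le\eta(w)$ on $Q(m+1)$ and $(1-\theta)c\cdot p\le\beta(w)-\eta(w)$ on $Q(m)$. So the inequality has the form (2).

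For $\theta\in\{0,1\}$, a valid inequality extends to a triple of $\mathcal K$ by taking the other function to be a large constant. Generators of $\mathcal K$ therefore form the required list. The faces, viewed as sets of grid schedules, are the same for all $\theta\in(0,1)$. ■

For $L=1$, the form (1) fails just above the threshold, even with one scenario.

**Example 1** *Let $\mathcal T$ be the path $0,1,\dots,5$, with $L=\ell=1$ and $\rho=4+\theta$, $0<\theta<1$. Write $v_i=y_{i-1}-y_i+u_i$. Then*
$$
\begin{aligned}
-p_0+(1+\theta)p_1-\theta p_2+\theta p_3-(1+\theta)p_5\le{}&(1+2\theta)y_1+3u_1+\theta(y_3+u_3)\\&+\theta(3+\theta)(v_2+v_4+v_5)
\end{aligned}\tag{3}
$$
*defines a facet (see Appendix A.3). Its output coefficients depend on the ramp rate.*

## 4 Constructing Facets Above the Threshold

Fix $\rho_0=m+\theta_0$ with $m\ge2$ and $0<\theta_0<1$. Put $n=2m-1$, so that the levels are $0,\dots,n+2$. We build subtrees in which ties between optimal schedules force a prescribed algebraic relation among the objective coefficients.

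### 4.1 Rigid Vectors

A *tariff* $\varphi$ assigns an affine function $\varphi_i$ to each node. The *value* of a run with levels $k_i$ is $\sum_i\varphi_i(\lambda_{k_i}(\theta_0))$, and the empty set has value zero. The word *best* always refers to this value.

A *branch* is a rooted tree with a tariff, intended to hang below another node. Its root is therefore not node $0$. A *reply* to a level $k$ is either the empty set or a run whose top is the root of the branch, at a level within two of $k$. Replies need not be admissible. Let $M(k)$ be the value of a best reply to $k$.

A *test* is a second tariff $\varphi'$ together with a parameter $\theta\in(0,1)$. The *test value* of a run is $\sum_i\varphi'_i(\lambda_{k_i}(\theta))$. A test *respects* a branch if it preserves two kinds of ties:

- **(R1)** For every node of the branch, the best admissible runs with that top have equal test values.
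- **(R2)** For every $k\in\{0,\dots,n\}$, the best replies to $k$ have a common test value $M'(k)$.

For a function $M$ of the level, let $\partial M\in\mathbb R^n$ have entries $(M(k)-M(k-1))/\delta_k$, $k=1,\dots,n$. The gaps $\delta_k$ are taken at $\theta_0$ for values and at $\theta$ for test values.

Let $\mathcal R$ be the ring of rational functions of $\theta$ over $\mathbb Q$ with no pole at $\theta_0$. Inequalities between elements of $\mathcal R$ refer to their values at $\theta_0$, while equalities are identities. We write $e_k$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $a^{\mathsf R}$ for $a$ with its coordinates reversed.

**Definition 2** *A vector $a\in\mathcal R^n$ is* rigid *if there is a branch such that:*

1. *$M$ is constant on $\{n,n+1,n+2\}$ and $\partial M=a(\theta_0)$;*
2. *for all $\theta$ in a neighborhood of $\theta_0$, every test that respects the branch has $\partial M'\in\mathbb R\,a(\theta)$.*

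Scaling the tariff shows that a positive multiple of a rigid vector is rigid. Paths supply the first examples.

**Proposition 2** *(a) If $0\le s<t\le n$ and $t$ is odd, then $e_{s+1}+\dots+e_t$ is rigid.*

*(b) If $n\ge7$, then $\theta e_2-(1-\theta)e_7$ is rigid.*

*Proof:* See Appendix B.1. ■

The next rule joins branches at a new node.

**Proposition 3** *Let $a^1,\dots,a^q$ be rigid, let $c,\mu_1,\dots,\mu_q\in\mathcal R$ be positive, and suppose that*
$$b=c\mathbf 1-\sum_h\mu_ha^h\ge0 .$$
*Let $Z$ be the set of coordinates where $b$ vanishes identically. Suppose that, for $\theta$ near $\theta_0$, every vector in the span of $\mathbf 1,a^1(\theta),\dots,a^q(\theta)$ that vanishes on $Z$ is a multiple of $b(\theta)$. Then $b^{\mathsf R}$ is rigid.*

*Proof:* See Appendix B.2. ■

Call a branch *long* if every best reply, to every level, is an admissible run.

**Lemma 2** *(a) If $a$ is rigid, $0\le a\le\mathbf 1$, and some coordinate of $a$ is identically $1$, then $(\mathbf 1-a)^{\mathsf R}$ is rigid.*

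*(b) A rigid vector $a\ge0$ with a positive coordinate and an identically zero coordinate is realized by a long branch.*

*(c) Every $0/1$ vector other than $0$ and $\mathbf 1$ is rigid.*

*Proof:* See Appendix B.3. ■

We encode a function $r$ as the ratio of two coordinates. Let
$$\mathcal A=\{r\in\mathcal R:\ 0<r<1,\ \text{and both } e_1+re_n \text{ and } re_1+e_n \text{ are rigid}\}.$$
We say that $\mathcal A$ is *closed* if, for all $r,s\in\mathcal A$, it contains $1-r$ and $rs$, and it contains $s/r$ whenever $s<r$.

### 4.2 Arbitrary Minimum-Up Time Case

The dependence on $\theta$ enters through Proposition 2(b). That vector needs seven coordinates, which is the source of the threshold $4$.

**Proposition 4** *If $m\ge4$, then $\theta\in\mathcal A$ and $\mathcal A$ is closed.*

*Proof:* See Appendix B.4. ■

### 4.3 Minimum-Up Time at Least Two Case

When $L\ge2$, a unit that has just started cannot shut down at the next nodes, whereas a unit that is already running can. One node then carries two systems of ties, and three coordinates suffice. Let $a|_t$ denote $a$ with all coordinates after the first $t$ set to zero.

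**Proposition 5** *Let $L\ge2$. Let $a^1,\dots,a^q\ge0$ be rigid and linearly independent at $\theta_0$, each with an identically zero coordinate. Suppose that $\sum_h\mu_ha^h=c\mathbf 1$ for positive $c,\mu_h\in\mathcal R$. Then, for any $t_1,\dots,t_q\in\{0,\dots,n\}$, the reversal of*
$$b=\sum_h\mu_h\,a^h|_{t_h}$$
*is rigid.*

*Proof:* See Appendix B.5. ■

**Proposition 6** *If $L\ge2$ and $m\ge2$, then $\theta/(m-1)\in\mathcal A$ and $\mathcal A$ is closed.*

*Proof:* See Appendix B.6. ■

### 4.4 The Facet Coefficients

**Proposition 7** *If $m\ge\rho^*$, then $\mathcal A$ contains every $r\in\mathcal R$ with $0<r<1$.*

*Proof:* By Propositions 4 and 6, $\mathcal A$ is closed. The identities
$$r-s=r(1-s/r),\qquad r+s=1-\big((1-r)-s\big)$$
show that $\mathcal A$ is also closed under differences and sums that lie in $(0,1)$. Thus $\theta\in\mathcal A$ in both cases. With $\epsilon=\theta(1-\theta)$, we obtain $1/2=\epsilon/(\epsilon+\epsilon)\in\mathcal A$.

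Write $r=f/g$, where $f,g$ are integer polynomials and $0<f<g$. Each of them is a difference of two nonzero polynomials with nonnegative integer coefficients. For large $N$, these four polynomials, multiplied by $2^{-N}$, are sums of terms $2^{-N}\theta^j$ with total less than one. Hence $2^{-N}f$, $2^{-N}g$, and their quotient belong to $\mathcal A$. ■

We now pass from branches to the polytope. An *extension* of a tree is any tree obtained by adding descendants. All our constructions give each node at most five children, so every sufficiently deep complete five-branch tree is an extension of the constructed tree.

**Lemma 3** *Let $a^1,\dots,a^q$ be rigid, with $\sum_ha^h(\theta_0)=\mathbf 1$. Attach their branches to a root $0$, and let $\mathcal T$ be any extension of the result. Then $Q(\rho_0)$ has a valid homogeneous inequality, with coefficient $-1$ on $p_0$, whose set $S$ of tight grid schedules has the following property.*

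*If $\theta$ is near $\theta_0$ and a linear function with $p$-coefficients $c'$ vanishes at $\xi_\sigma(\theta)$ for all $\sigma\in S$, then*
$$c_0'\mathbf 1+\sum_h\mu_h'a^h(\theta)=0\tag{4}$$
*for some real $\mu'_h$. If the $h$th branch is the single node $j$ that realizes a multiple of $e_n$ in Proposition 2(a), then the $h$th term can be taken to be $c'_je_n$.*

*Proof:* See Appendix B.7. ■

**Theorem 2** *Let $\rho>\rho^*$ be a noninteger, and let $r\in\mathbb Q(\rho)\cap(0,1)$. On every sufficiently deep complete five-branch tree, $\operatorname{conv}(P)$ has a facet whose output coefficients satisfy $c_j=-rc_0\ne0$ for a child $j$ of the root.*

*Proof:* Take $\rho_0=\rho$, and regard $r$ as the value at $\theta_0$ of an element of $\mathcal R$. Apply Lemma 3 to
$$e_1+(1-r)e_n,\qquad \mathbf 1-e_1-e_n,\qquad re_n,$$
with the last vector realized by a single node $j$. These vectors are rigid by Proposition 7, Lemma 2(c), and Proposition 2(a).

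The inequality of Lemma 3 is a nonnegative combination of facet-defining inequalities that are tight on $S$. These are homogeneous, because the all-offline schedule belongs to $S$. At least one of them has $c_0\ne0$. For that one, coordinates $1$ and $n$ of (4) at $\theta=\theta_0$ read
$$c_0+\mu_1'=0,\qquad c_0+(1-r)\mu_1'+c_j=0 .$$
Hence $c_j=-rc_0$. ■

**Remark 1** *The field in Theorem 2 cannot be enlarged. The vertices of $Q(\rho)$ have coordinates in $\mathbb Q(\rho)$, so the ratio of any two nonzero output coefficients of a facet lies in that field.*

## 5 Classifying the Critical Ratios

The following criterion detects a change in the number of facets.

**Proposition 8** *Let $0<\theta_0<1$. Let $S$ be the set of tight grid schedules of a valid homogeneous inequality for $Q(m+\theta_0)$ with a nonzero coefficient on $p_0$. Suppose that, for all $\theta\ne\theta_0$ near $\theta_0$, every linear function that vanishes on $\{\xi_\sigma(\theta):\sigma\in S\}$ has coefficient zero on $p_0$. Then $Q(m+\theta)$ has more facets than $Q(m+\theta_0)$ for all $\theta\ne\theta_0$ sufficiently near $\theta_0$.*

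*Proof:* See Appendix C. ■

**Theorem 3** *Fix $L,\ell\ge1$. A ratio $\rho>0$ is critical for some scenario tree if and only if it is an integer or an algebraic number greater than $\rho^*$.*

*If $\rho>\rho^*$ is algebraic and not an integer, then on every sufficiently deep complete five-branch tree, the hull has strictly fewer facets at $\rho$ than at all other sufficiently close ratios.*

*Proof:* We distinguish four cases.

(i) *Nonintegers below $\rho^*$.* These are not critical, by Theorem 1.

(ii) *Transcendental ratios.* Let $d=3|\mathcal V|-1$ be the dimension. The facets are determined by the signs of the determinants formed from $d+1$ of the vectors $(1,\xi_\sigma(\theta))$. These determinants are finitely many integer polynomials in $\theta$. Their signs are constant near a transcendental number, so the ratio is not critical.

(iii) *Integers $m\ge1$.* Take a path with $m+1$ nodes. By Lemma 1, the same grid schedules give the vertices of $Q(m+\theta)$ for all $\theta\in(0,1)$, and every vertex of $Q(m)$ is the limit of one of them as $\theta\to0$. The two vertices with levels $(0,2,\dots,2m)$ and $(1,3,\dots,2m+1)$ have the same limit. So $Q(m)$ has fewer vertices, and $m$ is critical.

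(iv) *Algebraic nonintegers $m+\theta_0>\rho^*$.* Choose a nonconstant $f\in\mathbb Q[\theta]$ with $f(\theta_0)=0$. By Proposition 7 and Lemma 2(a), the vectors
$$a^1=e_1+(\theta+f)e_n,\qquad a^2=\mathbf 1-e_1-\theta e_n$$
are rigid, and their sum at $\theta_0$ is $\mathbf 1$. Apply Lemma 3. Coordinates $1$ and $2$ of (4) give $\mu_1'=\mu_2'=-c_0'$. Coordinate $n$ then gives
$$c_0'f(\theta)=0 .$$
Since $f(\theta)\ne0$ for $\theta\ne\theta_0$ near $\theta_0$, Proposition 8 applies. ■

**Theorem 4** *Fix $L$, $\ell$, and an integer $m\ge\rho^*$. As $T\to\infty$, the complete five-branch tree with $T$ periods has $2^{2^{\Theta(T)}}$ critical ratios in $(m,m+1)$.*

*Proof:* Let $N\le5^T$ be the number of nodes. There are at most $(2m+3)^N$ grid schedules. Case (ii) above therefore involves at most $(2m+3)^{3N^2}$ polynomials, each of degree at most $N$. Every critical ratio in $(m,m+1)$ comes from a root of a nonzero one, which proves the upper bound.

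For the lower bound, note that each operation in Appendices B.4 and B.6 increases the depth by an amount bounded in terms of $m$ and $L$, independently of $\theta_0$. The same then holds for sums. In particular, $\theta$ and $1/2$ are obtained at bounded depth.

A number in $(0,1)$ with $2^j$ binary digits can be written as $r'+2^{-2^{j-1}}r''$, where $r'$, $r''$, and $2^{-2^{j-1}}$ have $2^{j-1}$ digits. Omitting zero terms, induction constructs it in $\mathcal A$ at depth $O(j+1)$.

Take any such number as $\theta_0$, and use $f=\theta_0-\theta$ in case (iv), so that $\theta+f$ is the constant $\theta_0$. All $2^{2^j}-1$ resulting ratios are critical for one complete five-branch tree with $O(j+1)$ periods, and for all deeper ones. ■

**Remark 2** *If a list of inequalities (1) describes the hull for all $\rho\in[m,m+1]$, then its triples lie in $\mathcal K$, and the face lattice is constant on $(m,m+1)$. So for every $m\ge\rho^*$, the conclusion of Theorem 1 fails on some tree.*

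**Remark 3** *The three generators tested in [9] have ratios $125/38$, $239/58$, and $49/15$, with $L\in\{2,3,4\}$. Each of these ratios is critical for some tree, although not necessarily for the trees used in those experiments.*

## 6 Conclusions

For the self-scheduling polytope with equal ramp rates, the usual case distinction by integer values of $\rho$ is adequate on all trees up to a sharp threshold. The threshold is $4$ for a minimum-up time of one period and $2$ otherwise, regardless of the minimum-down time. Above it, every algebraic ratio is a case boundary on some tree, and facet coefficients at noninteger ratios realize arbitrary arithmetic in $\rho$.

These are structural statements about the original variables. They are compatible with the compact extended formulation of [13], and they imply no computational hardness. Our arithmetic uses branching, and it uses shut-downs from arbitrary outputs. It remains open which ratios are critical for a single scenario, or under tighter start-up and shut-down ramp limits.

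## Appendix A Proofs for Sections 2 and 3

### A.1 Proof for Lemma 1

(a) Consider an equation that holds on $Q(\rho)$. The all-offline schedule shows that it is homogeneous. With all nodes online, the outputs fill a set with nonempty interior, so the $p$-coefficients vanish. Runs with top $0$, grown one node at a time, show that the $y$-coefficients vanish. The run consisting of $i$ and all its descendants shows that the coefficient of $u_i$ vanishes.

(b) Each $\xi_\sigma(\theta)$ is feasible. Conversely, fixing a feasible binary $(y,u)$ gives a face defined by bounds and ramp constraints on $p$. At a vertex of this face, every online node is joined by tight ramp constraints to a node with output $0$ or $\rho$. Otherwise its component of tight constraints could be shifted both up and down. Thus all outputs lie in $\mathbb Z\cup(\rho+\mathbb Z)$, as observed in [13], and the vertex is given by a grid schedule.

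(c) The constraint matrix of that face does not depend on $\theta$. For $\theta\in(0,1)$, a bound is tight exactly at level $0$ or $2m+1$, and a ramp constraint is tight exactly when the levels differ by two. These tight sets determine which schedules are vertices, and which vertices lie in the smallest face containing a given schedule. ■

### A.2 Proof for Proposition 1

Assume $0<\theta<1$. The inclusion $\subseteq$ follows from Lemma 1(b) and the identity $\xi_\sigma(\theta)=(1-\theta)\xi_\sigma(0)+\theta\xi_\sigma(1)$. For the converse, take $p'\in\Phi_m(w)$ and $p''\in\Phi_{m+1}(w)$, and put $p=(1-\theta)p'+\theta p''$.

**The case $m\le1$.** Let $t_i=p_i'/y_i\in[0,m]$, with $t_i=0$ if $y_i=0$. Write $(p'',w)$ as a convex combination of feasible points $(p^s,w^s)$. Replace each $p_i^s$ by $(1-\theta)t_iy_i^s+\theta p_i^s$. The new outputs lie in $[0,(m+\theta)y_i^s]$. At adjacent online nodes they differ by at most $(1-\theta)m+\theta\le1$. Their mean is $p$, as required.

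**The case $L=1$ and $m\in\{2,3\}$.** We proceed in three steps.

*Step 1: distributions at the nodes.* Represent $(p',w)$ and $(p'',w)$ as means of random feasible schedules with integer outputs. For $a\in\mathbb Z$, let $F_i(2a)$ be the probability that node $i$ is online with output at least $a$ in the first schedule. Let $F_i(2a-1)$ be the same probability for the second.

For an edge with child $j$, let $\omega_{ij}=\omega_{ji}=y_j-u_j$. In both schedules, this is the probability that both ends are online. Then
$$0\le F_i(k)\le y_i,\qquad F_i(k)=y_i\ \ (k\le0),\qquad F_i(k)=0\ \ (k\ge2m+2),\tag{5}$$
$$\sum_{k=1}^{2m+1}\delta_kF_i(k)=p_i,\tag{6}$$
$$F_j(k+2)\le F_i(k)+y_j-\omega_{ij}\quad\text{for all $k$ and all ordered adjacent pairs }(i,j).\tag{7}$$
Among all solutions of (5)–(7), choose one that minimizes $\Psi=\sum_i\sum_{k=1}^{2m+1}k\delta_kF_i(k)$.

We claim that each $F_i$ is nonincreasing. The argument is the pooling of adjacent violators [2]. Fix a parity. At every node and for every $k$ of that parity, replace the pair $(F(k),F(k+1))$ by
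$$\big(\max\{F(k),\bar F\},\ \min\{F(k+1),\bar F\}\big),\qquad \bar F=\delta_kF(k)+\delta_{k+1}F(k+1),$$
where $\delta$ is extended periodically. This map is monotone, and it commutes with adding a constant and with shifting $k$ by two. It therefore preserves (7). It leaves nonincreasing pairs unchanged and replaces both entries of any other pair by $\bar F$. So it preserves (5) and (6), and it lowers $\Psi$ if any pair changes. This proves the claim.

Next, suppose that $F_i(2)<y_i$ and $F_i(2m)>0$. Raise the first and lower the second by the same small amount. This preserves (5) and (6). The only constraints (7) at risk are
$$F_i(2)\le y_j+y_i-\omega_{ij}\qquad\text{and}\qquad 0\le F_i(2m)+y_j-\omega_{ij},$$
and both follow from (5) and $\omega_{ij}\le y_j$. Since $\Psi$ would decrease, we must have $F_i(2)=y_i$ or $F_i(2m)=0$.

Hence $\eta_i(k)=F_i(k)-F_i(k+1)$ is a measure on the levels, with mass $y_i$ and $\sum_k\lambda_k\eta_i(k)=p_i$. Any two levels in its support differ by at most $2m-1\le5$.

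*Step 2: couplings on the edges.* We seek a measure of mass $\omega_{ij}$ on the pairs $(k,k')$ with $|k-k'|\le2$, whose marginals are at most $\eta_i$ and $\eta_j$. By the max-flow min-cut theorem, it exists provided that
$$\eta_i(A)+\eta_j(B)\le y_i+y_j-\omega_{ij}\tag{8}$$
for all subsets $A,B$ of the respective supports such that $|k-k'|\ge3$ on $A\times B$.

If either set is empty, (8) is clear. No element of one set can lie between two elements of the other, since those two would differ by at least six. By symmetry we may therefore assume that $A$ lies below $B$. With $k=1+\max A$, the left side of (8) is at most $y_i-F_i(k)+F_j(k+2)$. Now (7) gives (8).

*Step 3: gluing.* Label each offline node by the number of further periods for which the unit must stay offline, with label $0$ at an offline root. Since $L=1$, a labeled schedule is feasible exactly when every parent–child transition is one of
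$$\text{online}\to\text{online},\quad \text{online}\to\ell-1,\quad d\to d-1\ (d\ge1),\quad 0\to0,\quad 0\to\text{online},$$
and the ramp constraints hold.

On each edge, start from the joint law of these labels in the first random schedule. Refine its online–online part by the coupling of Step 2. Refine its shut-down part by the unused mass of the parent's measure, and its start-up part by the unused mass of the child's measure. The total masses agree.

The resulting edge laws are consistent at every node: they give $\eta_i$ on the levels and the original probabilities on the offline labels. Sampling from the root downward thus produces a random grid schedule with mean $(p,w)$. ■

### A.3 Verification of Example 1

The left side of (3) minus the right side is a sum over runs, where $v_i$ is charged to the run ending at $i-1$. Put $\kappa=\theta(3+\theta)$. For a run through node $1$ or node $3$, the best contributions of nodes $\{0,1\}$ and $\{3,4,5\}$ are, respectively,
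$$A(p_1)=(1+\theta)p_1-1-2\theta-\min\{(p_1-1)^+,3\},$$
$$B(p_3)=\theta(p_3-1)-\min\{(1+\theta)(p_3-2)^+,\kappa\}.$$
We have $\max A=\kappa$ and $\max B=\theta$. Runs that end at node $1$ pay $\kappa$, and runs that start at node $3$ pay $\theta$. It follows that runs avoiding node $2$ contribute at most zero.

For a run with $p_2=z\le3+\theta$, the best optional parts on the left and right contribute
$$\theta(z-1)^++(z-3)^+\qquad\text{and}\qquad \theta\min\{z,1\}-(z-3)^+ .$$
Their sum is $\theta z$, which cancels the term $-\theta p_2$. Neither part increases for $z>3+\theta$. Hence (3) is valid.

Writing $*$ for an offline node, the following output vectors are tight:

- $(*,*,z,z+1,s,0)$ for $0\le z\le s\le1$;
- $(z,z+1,z,2,1,0)$ for $1\le z\le3$;
- $(*,z+1,z,z-1,z-2,z-3)$ for $3\le z\le3+\theta$;
- $(*,*,0,*,*,*)$ and $(*,\rho,\rho-1,*,*,*)$.

Consider a linear function that vanishes at all tight points, with $p$-coefficients $c$. The first three families give
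$$c_4=0,\qquad c_2+c_3=0,\qquad c_0+c_1+c_2=0,\qquad c_1+c_5=0 .$$
Comparing the last two points with the first family at $z=0$ and the third at $z=3+\theta$ gives $(1+\theta)c_3+\theta c_5=0$. So $c$ is proportional to the coefficient vector of (3).

Subtract the corresponding multiple of (3). Tight runs exist on $\{0\}$, on each interval $[1,j]$, and on each interval $[i,5]$. For $[1,j]$ with $j\le4$, use an initial segment of $(\rho,\rho-1,\rho,\rho)$. For $[i,5]$ with $i\ge3$, use a final segment of $(2,1,0)$. These runs force all remaining coefficients to vanish, so (3) defines a facet. ■

## Appendix B Proofs for Section 4

### B.1 Proof for Proposition 2

(a) Take a path with $d=(n+2-t)/2$ nodes. Give its last node slope one and the other nodes slope zero. Give each node below the top a large constant, so that a best nonempty reply uses the whole path.

In reply to $k$, the last node can reach level $\min\{k,t\}+2d$ and no higher. Choose the constant at the top so that
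$$M(k)=\max\{0,\ \lambda_{\min\{k,t\}}-\lambda_s\}.$$
This has the required slopes.

Now take a respecting test. For $k\le s$, the empty reply is best, so $M'(k)=0$. For $s\le k\le t$, the run with levels $k+2,\dots,k+2d$ is best, and its test value is affine in $\lambda_k(\theta)$. For $t\le k<n$, the run that starts at level $k+2$ and climbs as fast as possible is a best reply to both $k$ and $k+1$. Thus $\partial M'$ is a multiple of $e_{s+1}+\dots+e_t$. When $d=1$, the multiplier is the test slope of the single node.

(b) Let $h=\theta_0(1-\theta_0)$, and take a path of three nodes with tariffs
$$h+K(z-2-\rho_0),\qquad 0,\qquad K(\rho_0-2z),$$
where $K$ is large. A run that starts at the top and misses the third node has negative value.

A full run with outputs $z_1,z_2,z_3$ has $z_3\ge(z_1-2)^+$. Its value is $h+K(z_1-2-2z_3)$, which is negative unless the outputs are $(2,1,0)$. That exceptional run has value $h$, and it is a reply to $k$ exactly when $2\le k\le6$.

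Hence both $M$ and $M'$ are constant on $\{2,\dots,6\}$ and zero elsewhere. Their slope vectors are multiples of $e_2/(1-\theta)-e_7/\theta$, and $\partial M=\theta_0e_2-(1-\theta_0)e_7$. ■

### B.2 Proof for Proposition 3

Attach branches for the vectors $\mu_ha^h$ to a new node $i$, and set $\varphi_i(z)=\alpha-c(\theta_0)z$. The best value of a run with top $i$ at level $k$, admissible or not, is
$$g(k)=\varphi_i(\lambda_k)+\sum_hM_h(k).$$
We have $\partial g=-b(\theta_0)\le0$, and $g$ decreases beyond level $n$. Choose $\alpha$ so large that $g>0$.

Now *reflect* the whole branch, replacing each $\varphi_j(z)$ by $\varphi_j(\rho_0-z)$. The map $k\mapsto n+2-k$ preserves runs and sends $\lambda_k(\theta)$ to $m+\theta-\lambda_k(\theta)$. Tests can therefore be reflected too, and we continue to describe runs and tests in unreflected terms.

In these terms, a nonempty reply to $k$ has its top at a level between $n-k$ and $n+4-k$. Since $g$ is positive and nonincreasing,
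$$M(k)=g(\max\{n-k,0\}).$$
Because $\delta_k=\delta_{n+1-k}$, this gives $\partial M=b(\theta_0)^{\mathsf R}$. Also, $M$ is constant from level $n$ on.

Take a respecting test. By (R2), for each $k\le n$, the best runs with top $i$ at level $k$ have a common test value $g'(k)=M'(n-k)$. Their parts in the attached branches can be chosen independently, so (R2) holds for each of those branches. Condition (R1) is inherited.

By rigidity, $b'=-\partial g'$ lies in the span of $\mathbf 1$ and the $a^h(\theta)$. For $t\in Z$, levels $t-1$ and $t$ both give best replies to $n+1-t$, so $b'_t=0$. The hypothesis now makes $b'$ a multiple of $b(\theta)$. Finally, $\partial M'=(b')^{\mathsf R}$. ■

### B.3 Proof for Lemma 2

(a) Apply Proposition 3 with $q=c=\mu_1=1$. A vector $c'\mathbf 1-\mu'a$ that vanishes at a coordinate where $a=1$ has $c'=\mu'$.

(b) Divide $a$ by a coordinate that is largest at $\theta_0$. The result has one coordinate identically $0$ and another identically $1$. The operation in (a) preserves this property and is an involution. Apply it $2L$ times, and rescale. The new branch begins with a path of $2L$ nodes. Every best reply contains this path, because $g>0$ at each of its nodes.

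(c) For odd $k$, Proposition 2(a) gives $e_k$. For even $k$, it gives $e_k+e_{k+1}$. With $k'=n+1-k$, part (a) then gives $\mathbf 1-e_{k'}-e_{k'-1}$. Combine this vector with $e_{k'-1}$ in Proposition 3 to obtain $b=e_{k'}$, whose reversal is $e_k$.

Finally, let $a,a'$ be nonzero rigid $0/1$ vectors with disjoint supports and $a+a'\ne\mathbf 1$. Proposition 3 gives $(\mathbf 1-a-a')^{\mathsf R}$, and part (a) then gives $a+a'$. Induction on the size of the support completes the proof. ■

### B.4 Proof for Proposition 4

Here $n\ge7$. We use identities of the form
$$b=\sum_g\nu_gs^g-\sum_h\mu_ha^h,$$
where the $s^g$ are $0/1$ vectors, the $a^h$ are rigid, and all multipliers are positive. Such an identity fits Proposition 3, with $c=\sum_g\nu_g$ and with the vectors $\mathbf 1-s^g$ as additional branches.

In each identity below, some coordinate appears in no term. For a vector in the span, vanishing at this coordinate removes the multiple of $\mathbf 1$. Vanishing at the coordinates that cancel then fixes the ratios of all multipliers. So the span condition holds.

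For $r>0$ and distinct $k,l,k',l'$,
$$(e_k+e_{k'})+r(e_l+e_{l'})-(e_k+re_l)=e_{k'}+re_{l'}.$$
Thus, if $e_k+re_l$ is rigid, so is the corresponding vector on any ordered pair whose reversal avoids $\{k,l\}$. Two such steps reach every ordered pair, since the intermediate pair only has to avoid four coordinates.

Call $r$ *available* if these vectors are rigid. Dividing by $r$ shows that $1/r$ is then available. Now use
$$\theta(e_2+e_3+e_7)-\big(\theta e_2-(1-\theta)e_7\big)=\theta e_3+e_7,$$
$$(e_1+e_2+e_3)-(e_1+re_2)=(1-r)e_2+e_3\qquad(r<1),$$
$$(e_1+e_5)+r(e_2+e_3)+rs(e_4+e_6)-(e_1+re_2)-r(e_3+se_4)=e_5+rs\,e_6 .$$
The first identity, with Proposition 2(b), makes $\theta$ available. The other two make $1-r$ and $rs$ available whenever $r$ and $s$ are. Together with inversion, this proves the proposition. ■

### B.5 Proof for Proposition 5

Use Lemma 2(b) to obtain long branches for the vectors $\mu_ha^h$, with best reply values $M_h$. Subtract $M_h(t_h)$ from the tariff at the top of the $h$th branch. Its best *nonempty* replies are then the former best replies. Their value is
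$$\hat M_h(k)=M_h(k)-M_h(t_h),$$
which is nondecreasing in $k$.

Attach these branches to a new node $i$ with $\varphi_i(z)=\alpha-c(\theta_0)z$. A run with top $i$ that is not required to be admissible may omit any branch. Its best value at level $k$ is therefore
$$g(k)=\varphi_i(\lambda_k)+\sum_h\hat M_h(\max\{k,t_h\}).$$
This gives $\partial g=-b(\theta_0)\le0$, and $g$ decreases beyond level $n$. Choose $\alpha$ large and reflect as in Appendix B.2. Condition 1 of Definition 2 follows.

Since $L\ge2$, an admissible run with top $i$ must enter every branch. Since the branches are long, any choice of best nonempty replies is admissible. The best admissible value at level $k$ is thus $\varphi_i(\lambda_k)+\sum_h\hat M_h(k)$. This is constant for $k\le n$ and smaller for $k>n$.

Take a respecting test. By (R1) at $i$, the best nonempty replies to $k\le n$ in the $h$th branch have a common test value $\hat M'_h(k)$. Subtracting a constant at the top does not affect (R1). The test therefore respects each original long branch, and
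$$\partial\hat M'_h=\mu_h'a^h(\theta)$$
for some real $\mu'_h$.

Let $-c'$ be the test slope at $i$. The ties in (R1) across the levels $0,\dots,n$ give
$$\sum_h\mu_h'a^h(\theta)=c'\mathbf 1 .$$
By linear independence near $\theta_0$, the vector $(c',\mu')$ is a multiple of $(c(\theta),\mu(\theta))$.

At level $t_h$, omitting and entering the $h$th branch are both best. So (R2) gives $\hat M_h'(t_h)=0$. The test value of the best runs at level $k\le n$ is consequently
$$g'(k)=\varphi'_i(\lambda_k(\theta))+\sum_h\hat M_h'(\max\{k,t_h\}).$$
Hence $-\partial g'=\sum_h\mu_h'\,a^h(\theta)|_{t_h}$ is a multiple of $b(\theta)$. As before, $\partial M'=(-\partial g')^{\mathsf R}$. ■

### B.6 Proof for Proposition 6

In this proof, $(a_1,a_2,a_3)$ abbreviates the vector $(a_1,a_2,\dots,a_2,a_3)\in\mathcal R^n$. A cutoff $t\in\{0,1,n-1,n\}$ keeps the first $0$, $1$, $2$, or $3$ groups of coordinates.

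**The initial element.** Put $\tau=\theta/(m-1)$. Follow Appendix B.2 with $c=1$ and with long branches for $(0,1,0)$ and $(1-\tau)(0,0,1)$. This gives $b=(1,0,\tau)$.

Before reflecting, attach to $i$ one more leaf, with tariff $\tau(\theta_0)z-K$ and $K$ large. Best replies omit this leaf, so $g$ and $M$ do not change. As in Appendix B.2, a respecting test gives $-\partial g'=(b_1',0,b_3')$.

Admissible runs with top $i$ must include the leaf. Up to a constant, their best value at level $k$ is
$$g(k)+\tau(\theta_0)\lambda_{\min\{k,n\}} .$$
This function has slope vector $(\tau-1,\tau,0)$ at $\theta_0$, and it decreases beyond level $n$. Since $\lambda_1=\theta$ and $\lambda_{n-1}=m-1$, it attains its maximum at levels $0$, $n-1$, and $n$.

Let $\nu$ be the test slope of the leaf. Condition (R1) at $i$ gives
$$\nu(m-1)=b_1'\theta,\qquad \nu=b_3' .$$
Thus $b_3'=\tau(\theta)b_1'$, and $(\tau,0,1)$ is rigid.

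**Reversal.** Let $\epsilon_k,\epsilon_l,\epsilon_o$ be the indicator vectors of the three groups, in any order. Suppose that $a=s\epsilon_k+t\epsilon_l$ is rigid, with $s,t>0$. Then
$$a+t(\epsilon_k+\epsilon_o)+s(\epsilon_l+\epsilon_o)=(s+t)\mathbf 1 .$$
The three vectors are independent, since their determinant is $\pm(s+t)$. Apply Proposition 5, keeping all of $a$ and nothing of the other two. It shows that $a^{\mathsf R}$ is rigid.

We may therefore reverse such vectors freely. In particular, $\tau\in\mathcal A$.

**The operations.** Each row below is an application of Proposition 5. The determinants of the three vectors are, up to sign, $1$, $1+r$, and $1$.

| Identity | Groups kept | $b$ |
|---|---|---|
| $(1,0,r)+(0,1,0)+(1-r)(0,0,1)=\mathbf 1$, for $0<r<1$ | $1,0,3$ | $(1,0,1-r)$ |
| $(1,0,r)+r(1,1,0)+(0,1,1)=(1+r)\mathbf 1$, for $r>0$ | $0,1,2$ | $(r,1,0)$ |
| $(1,1-s,0)+s(0,1,q)+(1-sq)(0,0,1)=\mathbf 1$, for $0<s<1$, $0<sq<1$ | $1,0,3$ | $(1,0,1-sq)$ |

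The first row shows that $r\in\mathcal A$ implies $1-r\in\mathcal A$.

For $r\in\mathcal A$, both $(1,0,r)$ and $(1,0,1/r)$ are rigid. The second row, followed by scaling and reversal, shows that $(1,r,0)$, $(0,1,r)$, and $(0,1,1/r)$ are rigid.

For $r,s\in\mathcal A$, the third row therefore applies with $q=r$. It also applies with $q=1/r$ when $s<r$. It gives $1-sq\in\mathcal A$, and hence $sq\in\mathcal A$. ■

### B.7 Proof for Lemma 3

First suppose that no nodes are added. Give the root the tariff $\varphi_0(z)=-z$, and write $\varphi_i(z)=c_iz+\alpha_i$. Let $\gamma_i$ be the best value of an admissible run with top $i$. Then
$$\sum_i(c_ip_i+\alpha_iy_i)-\gamma_0y_0-\sum_{i\ne0}\gamma_iu_i\le0\tag{9}$$
is valid, because each run of a grid schedule contributes at most zero. Every best admissible run, with all other nodes offline, is tight.

Suppose that a linear function vanishes on these schedules at $\theta$. Its $p$- and $y$-coefficients define a test. Runs with the same top have the same $u$-term, so this test satisfies (R1) at every node.

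The best value with the root at level $k$ is $-\lambda_k+\sum_hM_h(k)$. This is constant for $k\le n$ and smaller for $k>n$. Thus any level $k\le n$, combined with any best replies, is tight. This gives (R2) for each branch, and it gives
$$c'_0\mathbf 1+\sum_h\partial M_h'=0 .$$
Rigidity now yields (4). The statement about a single node follows from Appendix B.1(a).

For an extension, give the added nodes zero coefficients in (9). The inequality remains valid, since feasible schedules restrict to feasible schedules. Conversely, a schedule extends feasibly by letting each added node copy the status and level of its nearest original ancestor.

Copying is a linear map. Composing it with the given linear function produces a function to which the first part of the proof applies. It remains to check that this composition leaves the $p$-coefficient of each original node unchanged.

Let $i$ be an original node, and take a tight schedule in which $i$ is online. In the copied schedule, the level of any one added node that copies $i$ can be changed by one, and the schedule stays feasible and tight. The $p$-coefficient of that added node is therefore zero, as required. ■

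## Appendix C Proof for Proposition 8

Let $Q_0=Q(m+\theta_0)$ have $f$ facets. Suppose that there are parameters $\theta_t\to\theta_0$, with $\theta_t\ne\theta_0$, such that $Q_t=Q(m+\theta_t)$ has at most $f$ facets.

Pass to a subsequence on which the sets $S_1,\dots,S_{f'}$ of grid schedules on the facets are fixed. We may also assume that the facet inequalities, scaled to unit normals, converge.

The limiting inequalities are valid for $Q_0$, so they define a full-dimensional polyhedron. Each interior point of this polyhedron belongs to $Q_t$ for large $t$, and hence to $Q_0$. The limiting inequalities therefore describe $Q_0$. It follows that $f'=f$ and that they define distinct facets $G_1,\dots,G_f$.

Let $z$ be a relative interior point of $G_h$. It satisfies the other limiting inequalities strictly. For large $t$, its orthogonal projection onto the $h$th facet hyperplane of $Q_t$ therefore lies in that facet. Taking limits and closures gives
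$$G_h=\operatorname{conv}\{\xi_\sigma(\theta_0):\sigma\in S_h\}.$$
Distinct grid schedules give distinct points at $\theta_0$, so $S_h$ contains the schedule of every vertex of $G_h$. By Lemma 1(c), it contains every grid schedule on $G_h$.

The inequality in the hypothesis is a nonnegative combination of facet inequalities of $Q_0$ that are tight on $S$. One of them, say the $h$th, has a nonzero coefficient on $p_0$. We have just shown that $S\subseteq S_h$, so the $h$th inequality of $Q_t$ is tight on $S$.

That inequality is homogeneous, because $S$ contains the all-offline schedule. Its coefficient on $p_0$ is nonzero for large $t$, by convergence. This contradicts the hypothesis. ■
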